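# No Economy of Scale in Block CCA: Alternating Least-Squares Is Communication-Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating least-squares (ALS) solves canonical correlation analysis (CCA) by passing a block of canonical variates back and forth between two views. Coupling the updates shrinks the block, and momentum reduces the number of exchanges. We determine how far such savings can go. For $n$ samples, relative gap $\delta^2$ and $k/\delta\le n^{1/10}$, finding the top-$k$ canonical subspace to constant accuracy takes $\Theta(nk\log n/\delta)$ bits of communication between the views. The lower bound covers every randomized protocol, with arbitrary messages, any number of rounds and free local computation. Thus **$k$ canonical pairs cost $k$ times as much as one**, up to a constant factor, although they are computed from the same data. The upper bound is attained by **quantized alternating least-squares**, which keeps the accelerated rate with a constant number of bits per entry. The lower bound also applies to two-machine PCA, to spectral low-rank approximation, and to the product of passes and memory in streaming.

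## 1 Introduction

CCA [13] extracts the directions along which two views of the same objects are most correlated. Given data matrices $\mathbf X\in\mathbb R^{d_x\times n}$ and $\mathbf Y\in\mathbb R^{d_y\times n}$ and regularization parameters $r_x,r_y>0$, put

$$\mathbf C_{xy}=\tfrac1n\mathbf X\mathbf Y^\top,\qquad \mathbf C_{xx}=\tfrac1n\mathbf X\mathbf X^\top+r_x\mathbf I,\qquad \mathbf C_{yy}=\tfrac1n\mathbf Y\mathbf Y^\top+r_y\mathbf I .$$

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\mathbf C=\mathbf C_{xx}^{-1/2}\mathbf C_{xy}\mathbf C_{yy}^{-1/2}$, and let $\mathbf P$ hold its top $k$ left singular vectors. The canonical subspace of the first view is $\mathbf U=\mathbf C_{xx}^{-1/2}\mathbf P$.

ALS approaches $\mathbf U$ by regressing each view on the current variates of the other. The block solver of [8] carries $2k$ variates per view. Xu and Li [22] showed that coupled updates need only $k$, with an iteration count proportional to $\sigma_k^2/(\sigma_k^2-\sigma_{k+1}^2)$, and they added momentum to reduce this count. Both changes reduce what has to pass between the views. Further savings are conceivable, since all $k$ canonical pairs come from the same two matrices and one well-coded message might serve several of them. This leads to the following question:

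*Can any method find $k$ canonical pairs while exchanging substantially less than accelerated ALS with block size $k$?*

To cover all methods, we give $\mathbf X$ to Alice and $\mathbf Y$ to Bob and count only the bits they exchange in the worst case. They may use shared and private randomness and arbitrary measurable local computations. They are promised that

$$\sigma_k\ge\sigma,\qquad \sigma_{k+1}\le\sigma\sqrt{1-\delta^2},\tag{1}$$

where $\sigma$ and $\delta$ are known. Alice must output a $k$-dimensional subspace $\mathbf\Phi$ with $\sin\theta_{\max}(\mathbf\Phi,\mathbf U)\le\epsilon$, where $\theta_{\max}$ is the largest principal angle in the metric $\mathbf C_{xx}$. Throughout, $\sigma,\epsilon\in(0,1)$ are fixed, $n$ is sufficiently large, and

$$\delta\le\delta_0,\qquad k/\delta\le n^{1/10},\tag{2}$$

where $\delta_0\le0.01$ is an absolute constant.

We answer the question in the negative: the communication complexity of this problem is

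$$\Theta\Big(\frac{nk\log n}{\delta}\Big).$$

The main difficulty is the factor $k$. Placing $k$ hard instances on disjoint sets of samples does not produce it, because each instance then has only $n/k$ samples. Nor can one simply add up bounds for $k$ fixed directions, because a protocol may work in its own basis and change that basis over time. We control the progress of a protocol in all directions at once, and then show that progress in different directions must be paid for separately.

Section 2 reviews earlier work. Section 3 gives the protocol and Section 4 the lower bound. Section 5 discusses limitations. All proofs are in the supplementary material.

## 2 Related Work

Globally convergent inexact ALS was analyzed in [20] for $k=1$ and in [8, 22] for blocks. Square-root dependence on the gap was obtained by shift-and-invert preconditioning [3] and by momentum [21, 23]. The recent analysis of the accelerated noisy power method in [1] allows errors proportional to the gap. Meeting such a condition by direct rounding uses $O(\log n)$ bits per entry. Quantized but unaccelerated PCA was studied in [2]. Our encoder uses higher-order $\Sigma\Delta$ modulation [7]. Error compensation for quantized momentum methods appears in [14].

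Lower bounds with a square-root gap dependence are known for restricted algorithms. For matrix-vector queries, [18] proved the bound $\Omega(k\log d/\sqrt{\mathrm{gap}})$ for top-$k$ PCA in dimension $d$. This is the closest earlier result, and our determinant potential is inspired by it. Query bounds for low-rank approximation appear in [5, 24]. The multi-round bounds of [4] for distributed convex optimization restrict which vectors a machine can form. These results do not constrain a party who sees a whole matrix and may send any function of it.

For unrestricted protocols, [6] gives bounds of order $kd$ per machine for low-rank approximation, [9] studies the dependence of regression on the bit length of the data, and [17] gives one-pass space bounds for PCA. None of these bounds contains the product of dimension, rank and inverse square-root gap. Our Lemma 1 adapts the density-restoring partitions of [11] to distributions on subspaces. Lemma 5 is a finite-dimensional relative of classical estimates for Volterra operators [10].

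## 3 Quantized Alternating Least-Squares (QALS)

Algorithm 1 runs the coupled sweep of [22] from an extrapolated point. Momentum amplifies slowly varying errors, so the encoder is designed to make its errors oscillate.

A matrix $\mathbf M\in\mathbb R^{n\times2k}$ is quantized through a thin QR factorization $\mathbf M=\mathbf O\mathbf R$. Round the entries of $\mathbf O$ independently and without bias to adjacent multiples of $\eta/\sqrt n$. Round those of $\mathbf R$ to the nearest multiples of $n^{-3}$. The two rounded factors are transmitted, and their product is denoted by $\mathcal Q(\mathbf M)$.

Each party stores its own past errors $\mathbf E_j$, with $\mathbf E_j=\mathbf 0$ for $j<0$, and encodes its $t$-th matrix by

$$\tilde{\mathbf M}_t=\mathbf M_t-4\mathbf E_{t-1}+6\mathbf E_{t-2}-4\mathbf E_{t-3}+\mathbf E_{t-4},\qquad \mathrm{Enc}(\mathbf M_t)=\mathcal Q(\tilde{\mathbf M}_t)=\tilde{\mathbf M}_t+\mathbf E_t .$$

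Hence $\mathrm{Enc}(\mathbf M_t)=\mathbf M_t+\nabla^4\mathbf E_t$, where $\nabla$ is the backward difference in $t$.

---
**Algorithm 1** QALS-CCA

1. **Input:** $T$, $k$, $\eta$ and $s=\sigma\sqrt{1-\delta^2}$.
2. Alice draws $\mathbf W_0$ with $2k$ independent centered Gaussian columns, each with covariance $1/n$ times the projector onto the range of $\mathbf X$. She sets $\mathbf\Phi_{-1}=\mathbf\Phi_0=\mathbf C_{xx}^{-1/2}\mathbf W_0$.
3. **For** $t=0,\dots,T-1$:
   - Alice sends $\hat{\mathbf M}_t=\mathrm{Enc}\big(\mathbf X^\top(2\mathbf\Phi_t-\mathbf\Phi_{t-1})/\sqrt n\big)$.
   - Bob computes the ridge solution $\mathbf\Psi_t=\mathbf C_{yy}^{-1}\mathbf Y\hat{\mathbf M}_t/\sqrt n$ and sends $\hat{\mathbf M}'_t=\mathrm{Enc}(\mathbf Y^\top\mathbf\Psi_t/\sqrt n)$.
   - Alice computes $\mathbf\Phi_{t+1}=s^{-2}\mathbf C_{xx}^{-1}\mathbf X\hat{\mathbf M}'_t/\sqrt n$.
4. **Output:** $\mathbf C_{xx}^{-1/2}$ times the top $k$ left singular vectors of $\mathbf C_{xx}^{1/2}\mathbf\Phi_T$.

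---

**Theorem 1** *Assume (1) and (2). For a sufficiently small constant $\eta=\eta(\sigma,\epsilon)$ and $T=\lceil4\delta^{-1}\log n\rceil$, QALS-CCA returns $\mathbf\Phi$ with $\sin\theta_{\max}(\mathbf\Phi,\mathbf U)\le\epsilon$ with probability at least $0.9$. It uses $2T$ messages of $O(nk)$ bits each.*

Bob obtains his canonical subspace by a second run with the roles exchanged. The extra $k$ columns serve only to make the random start well conditioned. The same proof works with block size exactly $k$ and $\eta=\Theta(1/k)$, using $O(\log 2k)$ bits per entry.

## 4 Optimality of the Block Cost

**Theorem 2** *Assume (2). Every protocol that achieves $\sin\theta_{\max}(\mathbf\Phi,\mathbf U)\le\epsilon$ with probability at least $2/3$ on all inputs satisfying (1) uses $\Omega(nk\log n/\delta)$ bits. This holds even if $d_x=d_y<n/2$ and $\mathbf C_{xx},\mathbf C_{yy}$ are multiples of the identity.*

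The hard inputs come from the following *planted distribution*. Let $m=\lfloor(\frac12-\delta)n\rfloor$. Draw a uniform orthonormal frame $\mathbf S\in\mathbb R^{n\times k}$ with span $\mathcal S$. Give Alice and Bob independent uniform $m$-dimensional subspaces $\mathcal A$ and $\mathcal B$ containing $\mathcal S$. Even weak recovery of $\mathcal S$ has the full cost.

**Theorem 3** *Assume (2). Suppose that, with probability at least $1/2$ under the planted distribution, Alice outputs a $k$-dimensional subspace onto which every unit vector of $\mathcal S$ has squared projection at least $kn^{-0.105}$. Then the protocol uses $\Omega(nk\log n/\delta)$ bits.*

The proof represents what a party has disclosed by a small subspace of its input, called a witness. Alice's witness is built separately for each planted direction, with the other $k-1$ directions made public. Bob's witness is built once for all directions that are still hidden. The key fact, Lemma 4, is that the two describe every hidden direction equally well up to a factor $1+O(\delta)$, as long as the overlaps are small.

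The projections of the hidden directions onto Bob's witnesses therefore trace a path that has orthogonal increments and stays close to $\mathcal A$. Such a path forces the witnesses to contain $\Omega(k\log n/\delta)$ orthogonal directions close to $\mathcal A$. Each of these costs $\Omega(n)$ bits.

**Corollary 4** *Let the rows of a matrix $\mathbf M$ with $d$ columns be split between two machines. Let $\Delta\le\delta_0^2/16$ and $k/\Delta\le d^{1/10}$. Each of the following tasks needs $\Omega(dk\log d/\sqrt\Delta)$ bits for success probability $2/3$:*

1. *finding the top-$k$ eigenspace of $\mathbf M^\top\mathbf M$ with $\sin\theta_{\max}\le\epsilon$, given that $\lambda_{k+1}\le(1-\Delta)\lambda_k$;*
2. *finding a rank-$k$ orthogonal projector $\mathbf\Pi$ with $\|\mathbf M-\mathbf M\mathbf\Pi\|_2\le(1+\Delta)\sigma_{k+1}(\mathbf M)$.*

*The same bound holds for the number of passes times the bits of memory of any algorithm that reads the rows as a stream.*

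The factor $k\log d/\sqrt\Delta$ is the number of matrix-vector products used by the block Krylov method [16].

## 5 Discussion

Coupled ALS with momentum, suitably quantized, exchanges the fewest bits possible up to a constant factor. A smaller block, a different basis or a more elaborate encoding cannot improve the order of the total.

The result has three limitations. The exponent $1/10$ in (2) comes from the proof, although some restriction is necessary because $O(n^2\log n)$ bits describe a view accurately enough. The matching upper bound treats $\sigma$ and $\epsilon$ as constants, and we do not determine the dependence on them. Finally, QALS-CCA knows the threshold $s$ and is analyzed with exact local arithmetic, so it does not settle the convergence of the adaptive momentum rule in [22].

# Supplementary Material

**Notations** $P_{\mathcal U}$ is the orthogonal projector onto $\mathcal U$, and $\mathcal U\ominus\mathcal V=\mathcal U\cap\mathcal V^\perp$. A frame also denotes its span. Positive constants $c,K$ may change from line to line. They are absolute, except that in the proof of Theorem 1 they may depend on $\sigma$.

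We use two standard facts [15, 19]. First, for $\tau\le1$, any subset of the unit ball of a $\nu$-dimensional normed space has a $\tau$-net of size at most $(3/\tau)^\nu$. Second, for a uniform $u$-dimensional subspace $\mathcal U\subset\mathbb R^\nu$ and a fixed orthonormal $r$-frame $\mathbf E$,

$$\Pr\big(\|P_{\mathcal U}\mathbf E\|_F\ge\sqrt{ru/\nu}+t\big)\le2e^{-c\nu t^2}.\tag{3}$$

By invariance, (3) also holds for fixed $\mathcal U$ and uniform $\mathbf E$.

## Proof of Theorem 1

Put $\bar{\mathbf X}=\mathbf C_{xx}^{-1/2}\mathbf X/\sqrt n$ and $\bar{\mathbf Y}=\mathbf C_{yy}^{-1/2}\mathbf Y/\sqrt n$. Both have norm at most one, and $\mathbf C=\bar{\mathbf X}\bar{\mathbf Y}^\top$. Let $\mathbf W_t=\mathbf C_{xx}^{1/2}\mathbf\Phi_t$. For a unit vector $v\in\mathbb R^{2k}$, the vectors $w_t=\mathbf W_tv$ satisfy

$$w_{t+1}=s^{-2}\mathbf C\mathbf C^\top(2w_t-w_{t-1})+\nabla^4\xi_t,\qquad \xi_t=s^{-2}\bar{\mathbf X}(\bar{\mathbf Y}^\top\bar{\mathbf Y}\mathbf E_t+\mathbf E_t')v,$$

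where $\mathbf E_t$ and $\mathbf E'_t$ are the errors of the two encoders.

*Rounding errors.* Given the past, the error $\mathbf\Xi$ in a factor $\mathbf O$ has independent centered entries bounded by $\eta/\sqrt n$. Standard subgaussian bounds [19] give $\|\mathbf\Xi\|_2\le K\eta$ with probability $1-e^{-n}$. They also give $\mathbb E\|\mathbf\Gamma\mathbf\Xi\|_2^2\le K\eta^2k/n$ for any fixed $k\times n$ contraction $\mathbf\Gamma$. We take $\mathbf\Gamma=\mathbf P^\top\bar{\mathbf X}\bar{\mathbf Y}^\top\bar{\mathbf Y}$ for Alice and $\mathbf\Gamma=\mathbf P^\top\bar{\mathbf X}$ for Bob.

By Markov's inequality and the usual bounds for Gaussian matrices, the following all hold with probability at least $0.9$:

- At every step $t$, both encoders have $\|\mathbf\Xi\|_2\le K\eta$ and $\|\mathbf\Gamma\mathbf\Xi\|_2\le K\eta(t+1)\sqrt{k/n}$.
- The start satisfies $\|\mathbf W_0\|_2\le2$ and $\sigma_k(\mathbf P^\top\mathbf W_0)\ge c\sqrt{k/n}$.

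The rest of the proof is deterministic and applies to every $v$. Let $m_t=1+\max_{j\le t}\|w_j\|$. We have

$$\|\mathbf E_tv\|\le K\eta(\|\tilde{\mathbf M}_tv\|+1),\qquad \|\tilde{\mathbf M}_tv\|\le3m_t+15\max_{j<t}\|\mathbf E_jv\|.$$

For small $\eta$, induction gives $\|\tilde{\mathbf M}_tv\|\le Km_t$. The same argument then applies to Bob's encoder. Therefore

$$\|\xi_t\|\le K\eta m_t,\qquad\|\mathbf P^\top\xi_t\|\le K\eta(t+1)\sqrt{k/n}\,m_t.\tag{4}$$

*The recurrence.* Consider the coordinate belonging to an eigenvalue $x\in[0,s^{-2}]$ of $s^{-2}\mathbf C\mathbf C^\top$. The characteristic roots are $\mu_\pm=1/(1\mp\gamma)$, where $\gamma^2=1-1/x$. The cases $x=0,1$ follow by continuity. The solution is

$$w_t=\tfrac12(\mu_+^t+\mu_-^t)w_0+\sum_{j<t}(\nabla^4h)_{t-1-j}\,\xi_j,\qquad h_u=\frac{\mu_+^{u+1}-\mu_-^{u+1}}{\mu_+-\mu_-},$$

with $h_u=0$ for $u<0$. For $u\ge3$ we have $\nabla^4h_u=\gamma^4h_u$.

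Outside the top $k$ coordinates, $x=\cos^2\vartheta\le1$ and $\mu_\pm=e^{\pm i\vartheta}\cos\vartheta$. For $u\ge5$ this gives

$$|\nabla^4h_u|\le\sin^3\vartheta\cos^{u-4}\vartheta\le Ku^{-3/2}.$$

In the top $k$ coordinates, $\delta\le\gamma<1$ and $\gamma^4h_u=\frac{\gamma^3}{2x}(\mu_+^{u+1}-\mu_-^{u+1})$. Define $\alpha_t$ in the range of $\mathbf P$, coordinate by coordinate, as

$$\alpha_t=\tfrac12\mu_+^tw_0+\frac{\gamma^3}{2x}\sum_{j<t}\mu_+^{t-j}\xi_j.$$

Since $\gamma^3\mu_-^u\le K(1+u)^{-3}$, the convolution kernel remaining in $w_t-\alpha_t$ has operator norm at most $K(1+u)^{-3/2}$ at lag $u$. This is summable. By (4), for small $\eta$,

$$\|w_t-\alpha_t\|\le2+K\eta m_t,\qquad m_t\le K\big(1+\max_{j\le t}\|\alpha_j\|\big).\tag{5}$$

*Growth.* Solving backwards from time $T$ gives

$$\alpha_t=\mu_+^{t-T}\alpha_T-\frac{\gamma^3}{2x}\sum_{j=t}^{T-1}\mu_+^{t-j}\xi_j.\tag{6}$$

Let $\omega$ be either $1$ or $(1-\delta)^{-1/2}$, and put $a_\omega=\max_{t\le T}\omega^{-t}\|\alpha_t\|$. We have $\gamma^3(\omega/\mu_+)^u\le\gamma^3(1-\gamma)^{u/2}\le K(1+u)^{-3}$. Thus (4)–(6) give $a_\omega\le\omega^{-T}\|\alpha_T\|+K\eta(1+a_\omega)$, and hence $a_\omega\le2\omega^{-T}\|\alpha_T\|+1$.

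For $\omega=1$, this and (5) yield

$$\|w_T-\alpha_T\|\le K+K\eta\|\alpha_T\|.\tag{7}$$

For the other value of $\omega$, use (6) at $t=0$ with the second bound in (4):

$$\|\alpha_0\|\le2\omega^{-T}\|\alpha_T\|+K\eta\sqrt{k/n}.$$

If $v$ lies in the row space of $\mathbf P^\top\mathbf W_0$, then $\|\alpha_0\|\ge c\sqrt{k/n}$. Since $\omega^T\ge n^2$, small $\eta$ gives $\|\alpha_T\|\ge n$. By (7), $\sigma_k(\mathbf W_T)\ge n/2$.

Now let $v$ lie in the top-$k$ right singular subspace of $\mathbf W_T$. Then $\|w_T\|\ge n/2$, so (7) places $w_T$ within $\epsilon\|w_T\|$ of the range of $\mathbf P$. This proves the accuracy claim.

*Message length.* The integers describing a rounded $\mathbf O$ have sum of squares $O(nk/\eta^2)$, so $O(nk)$ bits encode them. By (4), $m_t\le K^{t+1}$. A rounded $\mathbf R$ therefore takes $O(k^2T)=O(nk)$ bits. The parties abort if this budget is exceeded. $\square$

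## Proofs of Theorem 2 and Corollary 4

Put $p=n-m$. Gordon's theorem [12] states that a uniform subspace of codimension $p$ misses a closed subset of the sphere of Gaussian width at most $\sqrt p-1-t$ with probability at least $1-Ke^{-ct^2}$.

Work in $\mathcal S^\perp$. The unit vectors within distance $\delta$ of $\mathcal A\ominus\mathcal S$ have width at most $\sqrt m+\delta\sqrt p\le\sqrt p-c\delta\sqrt n$. So, with probability $1-o(1)$, all principal angles between $\mathcal A\ominus\mathcal S$ and $\mathcal B\ominus\mathcal S$ have sine at least $\delta$.

The parties choose orthonormal bases $\mathbf A,\mathbf B$ of their subspaces and set

$$\mathbf X=\sqrt{\frac{nr_x\sigma}{1-\sigma}}\,\mathbf A^\top,\qquad\mathbf Y=\sqrt{\frac{nr_y\sigma}{1-\sigma}}\,\mathbf B^\top.$$

Then $\mathbf C=\sigma\mathbf A^\top\mathbf B$, so (1) holds and $\mathbf A\mathbf U$ spans $\mathcal S$. If $\mathbf\Phi$ is a successful output, every unit vector of $\mathcal S$ has squared projection at least $1-\epsilon^2$ onto the span of $\mathbf A\mathbf\Phi$. Theorem 3 now gives Theorem 2. For row-centered data, carry out the construction in the hyperplane orthogonal to the all-ones vector.

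For Corollary 4, take $n=d$ and $\delta=4\sqrt\Delta$, and stack $\mathbf A^\top$ and $\mathbf B^\top$ to form $\mathbf M$. The matrix $\mathbf M^\top\mathbf M=P_{\mathcal A}+P_{\mathcal B}$ has eigenvalue $2$ on $\mathcal S$, and its other eigenvalues are at most $2-\delta^2/2$. Theorem 3 therefore applies to the first task.

In the second task, every unit $x\in\mathcal S$ satisfies

$$2(1-\|\mathbf\Pi x\|^2)^2\le\|\mathbf M(\mathbf I-\mathbf\Pi)x\|^2\le(1+\Delta)^2(2-\delta^2/2)\le2(1-\delta^2/10).$$

Hence $\|\mathbf\Pi x\|^2\ge\delta^2/20\ge kn^{-0.105}$, and Theorem 3 applies again. A streaming algorithm is simulated by sending its memory twice per pass. $\square$

## Proof of Theorem 3

By fixing the random coins, we may assume the protocol is deterministic. Put

$$\lambda=n^{0.78},\qquad D=\lfloor n^{0.75}\rfloor,\qquad\ell=n^{-0.11},\qquad\rho=n^{-0.12},\qquad p=n-m.$$

Pad the protocol to $N=I\lfloor\lambda\rfloor$ bits, with $I$ an integer. This adds $o(n)$ bits. We may assume $N\le n^{1.1}\log n$, since otherwise there is nothing to prove. The inputs producing a transcript prefix $\pi$ form a rectangle $T_\pi^A\times T_\pi^B$. Let $\Pi_i$ be the first $i\lfloor\lambda\rfloor$ bits of the actual transcript.

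*Witnesses.* For a subspace $L\subset\mathbb R^k$, fix orthonormal bases of $L^\perp$ and $L$. Their images under $\mathbf S$ are the *revealed frame* $\mathbf R$ and the *hidden frame* $\mathbf H$.

Lemma 1, applied to $T_\pi^B$, defines Bob's witness for $(L,\pi)$. It is a subspace between $\mathbf R$ and $\mathcal B$ of dimension $O(n^{0.42}\log n)$, computed from $\mathbf R$, $\mathcal B$ and fresh coins. Alice's witnesses are defined in the same way. For the empty prefix, we take the witness to be $\mathbf R$. Witnesses are defined for all prefixes and are used only in the analysis.

*Schedules.* A schedule is a chain $\mathbb R^k=L_0\supset L_1\supset\cdots\supset L_I$. Whenever $L_{i+1}\ne L_i$, we require $L_{i+1}$ to belong to a fixed $n^{-2}$-net of the subspaces of $L_i$, in the operator norm on projectors. There are at most $k$ such steps, so there are $e^{O(k^3\log n)}=e^{o(\lambda)}$ schedules.

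For a given schedule, let $\mathcal H_i=\mathbf SL_i$. Let $\mathcal F_i$ be the sum of Bob's witnesses for $(L_j,\Pi_j)$ over $j\le i$. Then

$$\{0\}=\mathcal F_0\subset\cdots\subset\mathcal F_I\subset\mathcal B,\qquad\dim\mathcal F_I=O(n^{0.74}\log^2n)=o(D).$$

Call step $i$ *small* if $\|P_{\mathcal F_i}x\|^2\le2\ell$ for all unit $x\in\mathcal H_i$.

We claim that, with probability $1-o(1)$, the following statements hold for all schedules.

**(a)** If step $i<I$ is small, then every unit $x\in\mathcal H_{i+1}$ satisfies

$$\|P_{\mathcal F_{i+1}}x-P_{\mathcal F_i}x\|^2+\operatorname{dist}(P_{\mathcal F_{i+1}}x,\mathcal A)^2\le K\delta\big(\|P_{\mathcal F_i}x\|^2+\rho\big).\tag{8}$$

**(b)** If step $I$ is small and Alice succeeds, then $\mathcal H_I=\{0\}$.

**(c)** Let $\Omega$ be spanned by the eigenvectors of the compression of $P_{\mathcal A}$ to $\mathcal F_I$ with eigenvalues at least $0.9$. Then $\dim\Omega\le k+K(N/n+1)$.

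The argument involves only $e^{o(\lambda)}$ subspaces $L$ and fewer than $2^{N+1}$ prefixes. By Lemma 1, all witnesses for prefixes of the actual transcript are valid with probability $1-o(1)$. The probability bounds below refer to events intersected with the validity of the witnesses involved.

For (a), apply Lemma 4 to every schedule, every step and every point of a $1/n$-net of the unit sphere of $L_{i+1}$. Passing from the net to the sphere adds $O(1/n)=o(\delta\rho)$.

For (b), suppose $L_I\neq\{0\}$ and let $x$ be the first hidden column. Apply Lemma 2 at step $I$ to the indicator that $x$ has squared projection at least $kn^{-0.105}$ onto Alice's output. By (3), its reference expectation is at most $e^{-ckn^{0.895}}$. At a small step, the determinant factor in Lemma 2 is at least $(1-2\ell)^{kp/2}\ge e^{-2kn^{0.89}}$. The failure probability is therefore at most $e^{-2\lambda}$ per schedule.

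For (c), condition on $\mathbf S$, $\mathcal B$ and Bob's coins. Then $\mathcal A\ominus\mathcal S$ is uniform in $\mathcal S^\perp$, and $\mathcal F_I$ is one of $2^Ne^{o(\lambda)}$ fixed subspaces. In each of them, the orthonormal $r$-frames orthogonal to $\mathcal S$ have a $0.01$-net in operator norm of size at most $300^{Dr}$. If $\dim\Omega\ge k+r$, some net frame $\mathbf E$ has $\|P_{\mathcal A}\mathbf E\|_F^2\ge0.8r$. By (3), the total probability of this is at most

$$2^Ne^{o(\lambda)}\,300^{Dr}\cdot2e^{-cnr},$$

which is $o(1)$ for $r=\lceil K(N/n+1)\rceil$.

Fix an outcome in which Alice succeeds and (a)–(c) hold. We can now choose the schedule in hindsight.

*Choosing the schedule.* Let $\mathbf\Lambda_i$ be the compression of $P_{\mathcal F_i}+\rho\mathbf I$ to $\mathcal H_i$. If all its eigenvalues are at most $\ell$, keep $\mathcal H_{i+1}=\mathcal H_i$. Otherwise, let $\mathcal H_{i+1}$ be the net approximation to the span of its eigenvectors with eigenvalues at most $\ell$.

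Step $0$ is small. If step $i$ is small, then (8) gives

$$\|P_{\mathcal F_{i+1}}x\|^2\le(1+K\delta)\big(\ell+O(n^{-2})\big)\le2\ell$$

for unit $x\in\mathcal H_{i+1}$, provided $\delta_0$ is small enough. So all steps are small, and (b) gives $\mathcal H_I=\{0\}$.

Let $\mathbf\Lambda_i'$ be the compression of $\mathbf\Lambda_i$ to $\mathcal H_{i+1}$. The potential $\log\det(\mathbf\Lambda_i/\rho)$ is zero at $i=0$ and at $i=I$. Passing from $\mathbf\Lambda_i$ to $\mathbf\Lambda'_i$ lowers it by at least $\log(\ell/\rho)$ per discarded dimension. Each of the at most $k$ net approximations changes it by $O(kn^{-2}/\rho)$. All $k$ dimensions are discarded, so

$$\sum_{i<I}\log\frac{\det\mathbf\Lambda_{i+1}}{\det\mathbf\Lambda'_i}\ge0.01\,k\log n-o(1).\tag{9}$$

*Counting directions.* In the external direct sum $\mathbb R^n\oplus\mathcal S$, set

$$\mathcal N_i=\mathcal F_i\oplus\mathcal S,\qquad\mathcal Y_i=\{(P_{\mathcal F_i}x,\sqrt\rho\,x):x\in\mathcal H_i\}.$$

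Then $P_{\mathcal N_i}\mathcal Y_{i+1}\subset\mathcal Y_i$. Every $y\in\mathcal F_I$ satisfies $\operatorname{dist}(y,\Omega)^2\le10\operatorname{dist}(y,\mathcal A)^2$. Thus (8) verifies the hypotheses of Lemma 5 with $\tau=K\delta$ and $\Omega'=\Omega\oplus\mathcal S$.

Let $s_j$ be the singular values of $\mathbf I-P_{\mathcal N_i}$ on $\mathcal Y_{i+1}$. The $i$-th term of (9) equals $-\sum_j\log(1-s_j^2)\le2\sum_js_j^2$. Lemma 5 and (c) therefore give

$$0.01\,k\log n-o(1)\le K\delta(\dim\Omega+k)\le K\delta(N/n+k).$$

Hence $N\ge cnk\log n/\delta$. $\square$

## Lemmas

Call a distribution of $m$-dimensional subspaces containing $\mathcal Z$ *spread over $\mathcal Z$* if it has the following property. Draw a subspace from it, and then draw $k+1$ independent standard Gaussian vectors in that subspace. The joint law of these vectors is at most $e^\lambda$ times their law when the subspace is uniform among those containing $\mathcal Z$.

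**Lemma 1** *Let $\mathbf R$ be a uniform $q$-frame with $q\le k$, let $\mathcal B\supset\mathbf R$ be uniform of dimension $m$, and let $T$ be a measurable set of subspaces. There is a randomized map $(\mathbf R,\mathcal B)\mapsto(J,\mathcal Z)$, with $J\in\{0,1,\dots\}$ and $\mathbf R\subset\mathcal Z\subset\mathcal B$, such that:*

1. *$\dim\mathcal Z\le k+(k+1)\lceil(N+n)/\lambda\rceil$;*
2. *$J\ge1$ implies $\mathcal B\in T$, and $\Pr(\mathcal B\in T,\ J=0)\le e^{-N-n}$;*
3. *given $(\mathbf R,J,\mathcal Z)$ with $J\ge1$, the law of $\mathcal B$ is almost surely spread over $\mathcal Z$.*

*We call $\mathcal Z$ the witness, and call it valid if $J\ge1$.*

**Proof** For a function $w(\mathbf R,\mathcal B)\in[0,1]$, let $F_w(\mathbf R,\mathcal Z)$ be its average over uniform $\mathcal B\supset\mathcal Z$.

A *piece* consists of such a function $w$, a dimension $z$ within the stated bound, and a measurable set $\mathcal C$ of pairs $(\mathbf R,\mathcal Z)$ with $\mathbf R\subset\mathcal Z$ and $\dim\mathcal Z=z$. For almost every pair in $\mathcal C$, we require

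$$F_w(\mathbf R,\mathcal Z')\le e^\lambda F_w(\mathbf R,\mathcal Z)$$

for almost every $\mathcal Z'\supset\mathcal Z$ of dimension $z+k+1$. The piece draws $\mathcal Z$ uniformly between $\mathbf R$ and $\mathcal B$, and accepts with probability $w(\mathbf R,\mathcal B)\mathbf 1_{\mathcal C}(\mathbf R,\mathcal Z)$.

Given acceptance and $(\mathbf R,\mathcal Z)$, the subspace $\mathcal B$ has density $w/F_w(\mathbf R,\mathcal Z)$ with respect to the uniform law. The likelihood ratio of $k+1$ Gaussian vectors is then $F_w(\mathbf R,\mathcal Z')/F_w(\mathbf R,\mathcal Z)$, where $\mathcal Z'$ is their span together with $\mathcal Z$. So this conditional law is spread.

We next show that every $w$ with $\mathbb Ew>e^{-N-n}$ belongs to a piece with positive acceptance probability. Let $M_i(\mathbf R)$ be the essential supremum of $F_w(\mathbf R,\mathcal Z)$ over dimension $q+i(k+1)$. Always $M_i\le1$, and $M_0>e^{-N-n}$ with positive probability. Hence, for some $i<\lceil(N+n)/\lambda\rceil$, we have $M_{i+1}<e^\lambda M_i$ with positive probability. Take $z=q+i(k+1)$ and

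$$\mathcal C=\{(\mathbf R,\mathcal Z):F_w(\mathbf R,\mathcal Z)>e^{-\lambda}M_{i+1}(\mathbf R)\}.$$

Finally, start from $w_1=\mathbf 1_T$. At stage $j$, choose a piece with $w\le w_j$ whose overall acceptance probability is at least half the supremum over all such pieces. Subtract its acceptance probability given $(\mathbf R,\mathcal B)$ from $w_j$ to obtain $w_{j+1}$.

The overall acceptance probabilities are summable, so these suprema tend to zero. A piece built on $w_\infty=\lim_jw_j$ is available at every stage. It follows that $\mathbb Ew_\infty\le e^{-N-n}$.

Given $(\mathbf R,\mathcal B)$, the accepted outputs of the pieces define measures on $(j,\mathcal Z)$ of total mass $\mathbf 1_T-w_\infty$. Sample from them, and output $(0,\mathbf R)$ with the remaining probability. $\square$

**Lemma 2** *Fix $L\ne\{0\}$ and $i$. Let $\mathcal Z$ be Bob's witness for $(L,\Pi_i)$, and let $g$ be a standard Gaussian vector in $\mathcal B$. Let $V$ consist of $\mathbf R$, $\mathcal A$, Alice's coins, $\Pi_i$ and $\mathcal Z$. For every nonnegative function $f$,*

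$$\mathbb E\Big[f(V,\mathbf H,g)\,\det(\mathbf I-\mathbf H^\top P_{\mathcal Z}\mathbf H)^{p/2}\,\mathbf 1_{\mathrm{valid}}\Big]\le e^\lambda\sup_V\mathbb E'f(V,\mathbf H,g).$$

*The reference expectation $\mathbb E'$ keeps $V$ fixed. It draws $\mathbf H$ uniformly in $\mathcal A\ominus\mathbf R$, then a uniform $m$-dimensional $\mathcal B'\supset\mathcal Z+\mathbf H$, and then a standard Gaussian $g$ in $\mathcal B'$. The same statement holds with the parties exchanged.*

**Proof** Write the left side as a sum over prefixes $\pi$. The term for $\pi$ carries the indicators that $\mathcal A\in T^A_\pi$ and that Bob's witness for $\pi$ has $J\ge1$. In this term, condition on $(\mathbf R,J,\mathcal Z)$.

The pair $(\mathbf H,g)$ can be generated from $k+1$ Gaussian vectors in $\mathcal B$. Given $(\mathbf R,\mathbf H)$, the subspace $\mathcal A$ is independent of Bob's variables. By Lemma 1, we may therefore replace $\mathcal B$ by a uniform $\mathcal B'\supset\mathcal Z$ at the cost of a factor $e^\lambda$.

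We compute the resulting law of $\mathbf H$. Let $\mathbf G$ have $\dim L$ independent standard Gaussian columns in $\mathcal B'\ominus\mathbf R$. Its component in $\mathcal Z^\perp$ is rotation invariant and independent of its component in $\mathcal Z$. The Gram matrix of that component is Wishart with $m-\dim\mathcal Z$ degrees of freedom. For a standard Gaussian matrix in $\mathbf R^\perp$, the number is $n-\dim\mathcal Z$. Writing $\mathbf G=\mathbf H(\mathbf G^\top\mathbf G)^{1/2}$, the density ratio is therefore proportional to

$$\det(\mathbf G^\top P_{\mathcal Z^\perp}\mathbf G)^{-p/2}=\det(\mathbf G^\top\mathbf G)^{-p/2}\det(\mathbf I-\mathbf H^\top P_{\mathcal Z}\mathbf H)^{-p/2}.$$

Under the standard Gaussian law, $\mathbf H$ is uniform and independent of $\mathbf G^\top\mathbf G$. So $\mathbf H$ has density $c'\det(\mathbf I-\mathbf H^\top P_{\mathcal Z}\mathbf H)^{-p/2}$ with respect to the uniform frame in $\mathbf R^\perp$. Here $c'\le1$, because the determinant is at most one.

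The determinant in the statement cancels this density. Once $\mathbf H$ is uniform in $\mathbf R^\perp$, we may draw $\mathcal A\supset\mathbf R$ uniformly first and then draw $\mathbf H$ inside it. Given $\mathbf R$, the term for $\pi$ is thus at most

$$e^\lambda\Pr(\mathcal A\in T^A_\pi\mid\mathbf R)\Pr(\mathcal B\in T^B_\pi\mid\mathbf R)\sup_V\mathbb E'f.$$

The rectangles partition all pairs of inputs, so the products of probabilities sum to one. $\square$

**Lemma 3** *Let $L$ be a line, with hidden unit vector $x$ and revealed frame $\mathbf R$. Let $\mathcal Z^A$ be Alice's witness for $(L,\Pi_i)$. Let $\mathcal W$ have dimension at most $D$ and be determined by $\mathbf R$, $\mathcal B$, Bob's coins, $\Pi_i$ and $\mathcal Z^A$. Put $\zeta=30\lambda/n$. Except with probability $e^{-4\lambda}$, if $\mathcal Z^A$ is valid then*

$$\|P_{\mathcal W}x\|^2\le(1+5\delta)\|P_{\mathcal Z^A}x\|^2+\zeta.$$

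**Proof** Project $\mathcal W$ onto $\mathcal B\ominus\mathbf R$ and enlarge it there to dimension $D$. This can only increase $w=\|P_{\mathcal W}x\|^2$. Put $a=\|P_{\mathcal Z^A}x\|^2$.

Since $1\le p/m\le1+5\delta$, failure of the claim implies $(1-a)^{p/m}\ge1-w+\zeta$ by Bernoulli's inequality. Lemma 2, with the parties exchanged, bounds the failure probability by $e^\lambda\,\mathbb E'(1-w+\zeta)^{-m/2}$.

Let $u=m-k-D$. Under $\mathbb E'$, the variable $w$ has law $\mathrm{Beta}(D/2,(u+1)/2)$, so

$$\mathbb E'(1-w)^{-u/2}=\frac{\mathrm B(D/2,1/2)}{\mathrm B(D/2,(u+1)/2)}\le n^D.$$

Also $1-w+\zeta\ge\max\{(1+\zeta)(1-w),1/n\}$. The failure probability is therefore at most

$$e^\lambda n^{2D}(1+\zeta)^{-u/2}\le e^{\lambda+o(\lambda)-6\lambda}\le e^{-4\lambda}.\qquad\square$$

**Lemma 4** *Fix a schedule, a step $i<I$ and a unit vector of $L_{i+1}$, with image $x$ under $\mathbf S$. The probability that the witnesses involved are valid, step $i$ is small and (8) fails is at most $e^{-2\lambda}$.*

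**Proof** Let $\mathcal Z\subset\mathcal F_i$ be Bob's witness for $(L_i,\Pi_i)$. Let $\mathcal Z^A$ be Alice's witness for $\Pi_i$ when only $x$ is hidden, and let $\mathbf R_x$ be the corresponding revealed frame, which spans $\mathcal S\ominus x$. Put

$$\mathcal G=\mathcal Z+\mathbf R_x\subset\mathcal B,\qquad\mathcal E=(\mathcal G+\mathcal Z^A)\ominus\mathcal G.$$

*First, no direction of $\mathcal E$ is close to $\mathcal B$.* We show that, except with probability $e^{-cn}$, at a small step

$$\|P_{\mathcal B}v\|^2\le0.9\quad\text{for all unit }v\in\mathcal E.\tag{10}$$

Consider the reference experiment of Lemma 2 for $L_i$, and condition further on $\mathbf R_x$. Then $\mathcal G$ and $\mathcal E$ are fixed, $x$ is uniform in $\mathcal A\ominus\mathbf R_x$, and $\mathcal B'$ is uniform among the subspaces containing $\mathcal G+x$.

Fix a unit $v\in\mathcal E$. By (3), the following two bounds both hold outside an event of probability $e^{-c_1n}$, for an absolute constant $c_1>0$:

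$$\|P_{\mathcal G+v}x\|^2\le0.01,\qquad\|P_{\mathcal B'\ominus(\mathcal G+x)}v\|^2\le0.55.$$

The first gives $\|P_{\mathcal G+x}v\|^2=\langle v,x\rangle^2/(1-\|P_{\mathcal G}x\|^2)\le0.02$. Together they imply $\|P_{\mathcal B'}v\|^2\le0.6$. Hence

$$\mathbb E'\exp\big(\sqrt{2c_1n}\,\langle g,v\rangle\big)=\mathbb E'\exp\big(c_1n\|P_{\mathcal B'}v\|^2\big)\le2e^{0.6c_1n}.$$

Let $f$ be the sum of $\exp(\sqrt{2c_1n}\,\langle g,v\rangle)$ over a $0.01$-net of the unit sphere of $\mathcal E$. If (10) fails in the actual experiment, the average of $f$ over $g$ is at least $e^{0.8c_1n}$. By Lemma 2, this happens at a small step with probability at most

$$e^\lambda(1-2\ell)^{-kp/2}\cdot300^D\cdot2e^{-0.2c_1n}\le e^{-cn},$$

because $k\ell=o(1)$.

*Second, we compare the witnesses.* Put $\mathcal W=\mathcal F_{i+1}+P_{\mathcal B}\mathcal Z^A$. Since $x\in\mathcal H_{i+1}$, the revealed frames used in $\mathcal F_{i+1}$ are determined by $\mathbf R_x$. Thus Lemma 3 applies to $\mathcal W$ for each fixed value of the next $\lfloor\lambda\rfloor$ transcript bits. By a union bound, its conclusion holds for the actual bits except with probability $e^{-3\lambda}$. Write

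$$w=\|P_{\mathcal W}x\|^2,\qquad a=\|P_{\mathcal Z^A}x\|^2,\qquad b=\|P_{\mathcal G}x\|^2,\qquad h=\|P_{\mathcal E}x\|^2.$$

We have $a\le b+h$. The space $\mathcal W$ contains the mutually orthogonal spaces $\mathcal G$ and $P_{\mathcal B}\mathcal E$. Since $\langle x,v\rangle=\langle x,P_{\mathcal B}v\rangle$, (10) shows that the squared projection of $x$ onto $P_{\mathcal B}\mathcal E$ is at least $h/0.9$. Consequently,

$$b+h/0.9\le w\le(1+5\delta)a+\zeta\le(1+5\delta)(b+h)+\zeta.$$

As $\delta\le0.01$, each of $h$, $w-b$ and $w-a$ is at most $K(\delta b+\zeta)$.

The vector $y=P_{\mathcal Z^A}x$ lies in $\mathcal A$, and $P_{\mathcal B}y\in\mathcal W\subset\mathcal B$. Therefore $\langle y,P_{\mathcal W}x\rangle=\langle y,x\rangle=a$, and

$$\operatorname{dist}(P_{\mathcal W}x,\mathcal A)^2\le\|P_{\mathcal W}x-y\|^2=w-a.\tag{11}$$

*Finally, we pass from $\mathcal G$ to $\mathcal F_i$.* We have $\mathcal G=\mathcal Z+(\mathcal H_i\ominus x)$. For unit $v\in\mathcal H_i\ominus x$, smallness gives

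$$\langle x,P_{\mathcal Z^\perp}v\rangle^2=\langle P_{\mathcal Z}x,P_{\mathcal Z}v\rangle^2\le2\ell\|P_{\mathcal Z}x\|^2,\qquad\|P_{\mathcal Z^\perp}v\|^2\ge1-2\ell.$$

Since $\ell\le\delta$, it follows that $b\le\|P_{\mathcal Z}x\|^2/(1-2\ell)\le(1+3\delta)\|P_{\mathcal F_i}x\|^2$. By (2), $\zeta\le30\delta\rho$. Using $\mathcal F_i\subset\mathcal F_{i+1}\subset\mathcal W$, we obtain

$$\|P_{\mathcal W}x-P_{\mathcal F_{i+1}}x\|^2+\|P_{\mathcal F_{i+1}}x-P_{\mathcal F_i}x\|^2=w-\|P_{\mathcal F_i}x\|^2\le K\delta\big(\|P_{\mathcal F_i}x\|^2+\rho\big).$$

Together with (11), this proves (8). $\square$

**Lemma 5** *Let $\mathcal N_0\subset\cdots\subset\mathcal N_I$ and $\mathcal Y_i\subset\mathcal N_i$ be subspaces with $P_{\mathcal N_i}\mathcal Y_{i+1}\subset\mathcal Y_i$ and $\dim\mathcal Y_0\le k$. Let $\Omega'$ be a subspace and let $0<\tau\le1/12$. Suppose that, for every $i<I$, each unit vector of $\mathcal Y_{i+1}$ has squared distance at most $\tau$ from both $\mathcal N_i$ and $\Omega'$. Then*

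$$\Sigma:=\sum_{i<I}\|(\mathbf I-P_{\mathcal N_i})P_{\mathcal Y_{i+1}}\|_F^2\le144\,\tau(\dim\Omega'+k).$$

**Proof** For each $i$, take a singular value decomposition $u_j\mapsto s_je_j$ of $\mathbf I-P_{\mathcal N_i}$ on $\mathcal Y_{i+1}$. Keep the terms with $s_j>0$ and list them in order of $i$. The vectors $e_j$ are orthonormal, $s_j^2\le\tau$, and $\sum_js_j^2=\Sigma$. Let $\mathbf E$ have columns $e_j$ and let $\mathbf F$ have columns $f_j=s_ju_j$. Put $\mathbf T=\mathbf E^\top\mathbf F$ and $\mathbf D=\operatorname{diag}(s_j^2)$.

If $j$ belongs to a later step than $l$, then $T_{jl}=0$. Otherwise, let $j$ belong to step $i$. Then $y=P_{\mathcal N_{i+1}}f_l$ lies in $\mathcal Y_{i+1}$, and

$$T_{jl}=\langle e_j,y\rangle=s_j\langle u_j,y\rangle=\langle f_j,f_l\rangle.$$

Within a step, the $f_j$ are orthogonal. So $\mathbf T$ is the upper triangular part of $\mathbf F^\top\mathbf F$, including its diagonal $\mathbf D$.

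By induction, every $\mathcal Y_i$ lies in the orthogonal sum of $\mathcal Y_0$ and the range of $\mathbf E$. Hence

$$\mathbf T+\mathbf T^\top=\mathbf F^\top\mathbf F+\mathbf D=\mathbf T^\top\mathbf T+\mathbf G+\mathbf D,$$

where $\mathbf G=\mathbf F^\top P_{\mathcal Y_0}\mathbf F\succeq0$ has rank at most $k$.

Let $\theta=1/(12\tau)\ge1$, $\mathbf Q=(\mathbf I+\theta\mathbf T)^{-1}$ and $\mathbf B=\mathbf I-\mathbf Q=\theta\mathbf T\mathbf Q$. Expanding gives

$$\mathbf B+\mathbf B^\top-\mathbf B^\top\mathbf B=\mathbf I-\mathbf Q^\top\mathbf Q=(1+\theta^{-1})\mathbf B^\top\mathbf B+\theta\mathbf Q^\top\mathbf G\mathbf Q+\theta\mathbf Q^\top\mathbf D\mathbf Q.$$

The three terms on the right are positive semidefinite, and their sum is at most $\mathbf I$. Thus $\|\mathbf Q\|_2\le1$ and $\|\mathbf B\|_2\le1$. The second term has trace at most $k$, and the third has trace at most $\theta\Sigma$. Taking traces and using triangularity,

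$$\tfrac32\theta\Sigma\le2\sum_j\frac{\theta s_j^2}{1+\theta s_j^2}=2\operatorname{tr}\mathbf B\le3\|\mathbf B\|_F^2+k+\theta\Sigma.\tag{12}$$

Let $\mathbf\Pi$ be the orthogonal projector onto $\mathbf E^\top\Omega'$. Then $\|(\mathbf I-\mathbf\Pi)\mathbf T\|_F^2\le\|(\mathbf I-P_{\Omega'})\mathbf F\|_F^2\le\tau\Sigma$. Therefore

$$\|\mathbf B\|_F^2=\|\mathbf\Pi\mathbf B\|_F^2+\|(\mathbf I-\mathbf\Pi)\mathbf B\|_F^2\le\dim\Omega'+\theta^2\tau\Sigma=\dim\Omega'+\theta\Sigma/12.$$

Substituting into (12) gives $\theta\Sigma/4\le3\dim\Omega'+k$, which proves the claim. $\square$
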